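# Finding the Change Plane without Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

The change-plane Cox estimator divides a population into two risk groups by maximizing a partial likelihood over hyperplanes. We ask whether it finds the right hyperplane when the two hazards are not proportional. It does so whenever the hazard ratio lies between those of a proportional odds model and a proportional hazards model with the same parameter. Censoring may depend on the covariates, and the convergence rate known for the correctly specified model is retained. Proportional odds is a boundary case: beyond it, censoring can move the estimator arbitrarily close to any prescribed hyperplane. In particular, an omitted gamma frailty is harmless for all censoring mechanisms if and only if its variance is at most one. The log-rank statistic is less robust. Even under proportional hazards, its maximizer is consistent for all censoring mechanisms if and only if the hazard ratio is at most two.

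**Keywords:** Censoring; Change Plane; Cox Model; Frailty; Latent Supervised Learning; Log-rank Splitting; Misspecification; Proportional Odds.

## 1 Introduction

Wei and Kosorok (2013) proposed to recover an unobserved binary risk label from a right-censored survival time. The label records the side of a hyperplane on which the covariates fall, and the hyperplane is estimated by maximizing Cox's partial likelihood. Their theory assumes proportional hazards. They also report, from a simulation under a Weibull accelerated failure time model, that the estimator appears robust when this assumption fails. That experiment cannot settle the matter. Two Weibull laws with a common shape do have proportional hazards, and in their design the ratio equals 100 at all times. This paper asks when the robustness is real.

We observe independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$ for a lifetime $T$ and a censoring time $C$. The hazard of $T$ is

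$$\lambda(t\mid x)=\lambda_{G(x)}(t),\qquad G(x)=1\{\omega_0^Tx\ge\gamma_0\}. \tag{1}$$

Write $S_g=1-F_g$ for the survival function of group $g$, and $r=\lambda_1/\lambda_0$ for the hazard ratio. Proportional hazards with parameter $b>1$ means $r\equiv b$. Proportional odds (Bennett, 1983) means $F_1/S_1=bF_0/S_0$. Its hazard ratio is

$$\rho_b(t)=\frac{b}{1+(b-1)F_0(t)}, \tag{2}$$

which decreases from $b$ toward one.

Our main result is that the Cox criterion recovers $G$ whenever $\rho_b\le r\le b$, however censoring depends on $X$. The usual Kullback–Leibler argument is unavailable because the fitted model is wrong. A comparison at each fixed time also fails, since at late times the true split can score worse than no split at all. The proof rests instead on an exact cancellation between early and late times under proportional odds, together with an argument that censoring can only tip the balance toward the true split. The same cancellation makes proportional odds a boundary case.

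### 1.1 Related work

Wei and Kosorok (2018) give the published form of the change-plane Cox model and a consistency theorem. The rate $1/n$ was obtained by Pons (2003) for a threshold in one covariate and by Deng et al. (2022) for a hyperplane. Takeishi (2021) studies a smoothed partial likelihood. Kosorok and Song (2007) treat a threshold in transformation models, including proportional odds, by maximizing the likelihood of the true model. These papers allow further regression terms, which we omit, but their results concern a correctly specified model. We obtain the same rate under misspecification. Song et al. (2016) study a different kind of misspecification, in which a step function is fitted to a smooth curve.

The limit of a misspecified Cox fit with known regressors was identified by Struthers and Kalbfleisch (1986) and Lin and Wei (1989). Henderson and Oman (1999) describe the attenuation caused by an omitted frailty, and Kosorok et al. (2004) study misspecified frailty models. The fitted coefficient depends on the censoring distribution in our setting too. Our results say when the fitted groups do not.

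Cui et al. (2022) showed that covariate-dependent censoring biases the choice of splits in survival trees. In their motivating example the hazard varies smoothly with several covariates. We show that log-rank splitting can fail even when one split describes the hazard exactly, and we find the hazard ratio at which failure begins.

Two of our tools are familiar. Inequality (5) adapts the convexity argument for impurity criteria in Breiman et al. (1984). The passage from a margin inequality to a fast rate follows the localization method of classification theory, as in Massart and Nédélec (2006). To our knowledge, Lemma 1 and the thresholds derived below are new.

### 1.2 Outline

Section 2 defines the estimators and their population criteria. Section 3 proves consistency, and Section 4 proves the converse results. Section 5 treats standard survival models, and Section 6 discusses what remains open. Empirical process arguments are in the Appendix.

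## 2 Methodology

### 2.1 The Estimators

A *split* is a measurable function $H:\mathbb R^p\to\{0,1\}$, and we write $H$ for $H(X)$. Let $\mathcal H$ consist of the indicators of open and closed halfspaces. Since the names of the two groups are arbitrary, we use the distance

$$d(H,H')=\min\{P(H\ne H'),\,P(H=H')\}.$$

Let $\mathbb P_n$ be the empirical measure, and let $q_n(t)$ be the fraction with $H=1$ among subjects with $Y\ge t$. The log partial likelihood, divided by $n$ and centered at $\beta=0$, is

$$L_n(H,\beta)=\mathbb P_n\,\delta\big[\beta H-\log\{1+(e^\beta-1)q_n(Y)\}\big]. \tag{3}$$

The *Cox estimator* $\hat H$ maximizes $M_n(H)=\sup_{\beta\in\mathbb R}L_n(H,\beta)$ over $\mathcal H$. Wei and Kosorok approximate this maximization with a sieve. Apart from the rates, our conclusions hold for any procedure that comes within $o_P(1)$ of the maximum.

The *log-rank estimator* $\tilde H$ maximizes $Z_n=U_n^2/V_n$, where

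$$U_n(H)=\mathbb P_n\,\delta\{H-q_n(Y)\},\qquad V_n(H)=\mathbb P_n\,\delta\,q_n(Y)\{1-q_n(Y)\}.$$

As is customary, this search is restricted to halfspaces with $\alpha\le\mathbb P_nH\le1-\alpha$. Here $\alpha>0$ is fixed and $\alpha<P(G=1)<1-\alpha$.

### 2.2 The population criterion

Replacing $\mathbb P_n$ by $P$ defines $q,L,M,U,V$ and $Z$, with $0/0=0$. Throughout, $s=e^\beta$. For a split $H$, put

$$R_{gh}(t)=P(Y\ge t,\,G=g,\,H=h),\qquad R_g=R_{g0}+R_{g1},\qquad R=R_0+R_1.$$

Follow-up ends at a time $\tau$, and $T$ and $C$ are independent given $X$. Therefore each $R_{gh}/S_g$ is nonincreasing. Also $q=(R_{01}+R_{11})/R$ and $L(H,\beta)=\int_0^\tau\ell_t(H,\beta)\,dt$, where

$$\ell_t(H,\beta)=\lambda_0\big[\beta(R_{01}+rR_{11})-(R_0+rR_1)\log\{1+(s-1)q\}\big]. \tag{4}$$

This function is concave in $\beta$ and satisfies $\ell_t(1-H,-\beta)=\ell_t(H,\beta)$. It vanishes when $\beta=0$ or $H$ is constant.

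Let $a_g=R_{g1}/R_g$ and $w=a_1-a_0$. Expression (4) is convex in $(a_0,a_1)$. If $w\ge0$, then $(a_0,a_1)=w(0,1)+a_0(1,1)+(1-a_1)(0,0)$. Together with the symmetric case, this gives

$$\ell_t(H,\beta)\le|w|\,\ell_t(G,\beta\operatorname{sgn}w). \tag{5}$$

Since $1-w=R_{10}/R_1+R_{01}/R_0$ and $1+w=R_{11}/R_1+R_{00}/R_0$, we have for $t\le\tau$

$$1-|w(t)|\ge d_\tau(H):=\min\{P(H\ne G,Y=\tau),\,P(H=G,Y=\tau)\}. \tag{6}$$

Finally, put $D=R_0+sR_1$, $e_0=(s-1)R_{01}/D$ and $e_1=(s-1)R_{10}/D$. Subtraction in (4) gives

$$\ell_t(G,\beta)-\ell_t(H,\beta)=\lambda_0\big[\beta(rR_{10}-R_{01})+(R_0+rR_1)\log(1+e_0-e_1)\big]. \tag{7}$$

## 3 Consistency

We use the following assumptions.

**A1** $0<P(G=1)<1$.

**A2** The hazards $\lambda_0$ and $\lambda_1$ are positive and integrable on $(0,\tau]$.

**A3** $T$ and $C$ are independent given $X$, $0<C\le\tau$, and $P(C=\tau\mid X)>0$ almost surely.

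**A4** $P(C=\tau\mid X)$ is bounded away from zero.

**A5** There is $A<\infty$ such that, for each $\epsilon>0$, a single set of probability at most $A\epsilon$ contains $\{H\ne G\}$ for all $H\in\mathcal H$ with $P(H\ne G)\le\epsilon$.

Consistency needs only A1–A3, so the covariates may be discrete and no linearity condition is imposed. Assumption A3 is the censoring condition of Wei and Kosorok (2013). The last two assumptions are used for rates. Assumption A5 holds, for example, for nondegenerate Gaussian covariates.

Let

$$\psi(b)=\frac{b-1}{\log b}=\int_0^1b^v\,dv$$

be the logarithmic mean of $1$ and $b$, with $\psi(\infty)=\infty$.

**Theorem 1 (Consistency).** *Assume Model (1), A1–A3, and one of the following conditions.*

*(a) For some $b>1$, $\rho_b(t)\le r(t)\le b$ on $(0,\tau]$.*

*(b) For some $b>1$, $\psi(b)\le r(t)\le b$ on $(0,\tau]$.*

*(c) The law of $C$ depends on $X$ only through $G$, and $U(G)\ne0$.*

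*Then there is $c>0$ such that*

$$M(G)-M(H)\ge c\,d_\tau(H)\quad\text{for every split }H, \tag{8}$$

*and $d(\hat H,G)\to0$ in probability. Under A4, $d(\hat H,G)=O_P(n^{-1}\log n)$. Under A4 and A5, $d(\hat H,G)=O_P(n^{-1})$.*

The estimator does not need to know $b$, and $r$ need not be monotone or continuous. Case (a) rests on a two-sample inequality. For $x,y\ge0$, define

$$\phi(x,y;r)=\beta ry-(x+ry)\log\frac{x+sy}{x+y},$$

with $\phi(0,0;r)=0$. Thus $\ell_t(G,\beta)=\lambda_0\,\phi(R_0,R_1;r)$.

**Lemma 1.** *Assume A2 and let $s>1$. Let $\tilde S=S_0/(S_0+sF_0)$ be the survival function with hazard $\rho_s\lambda_0$. If $x/S_0$ and $y/\tilde S$ are nonnegative and nonincreasing on $[0,\tau]$, then*

$$\int_0^\tau\phi(x,y;\rho_s)\,\lambda_0\,dt\ \ge\ \kappa(s)\min\{x(\tau),y(\tau)\},$$

*where $\kappa$ is positive and continuous on $(1,\infty)$ and does not depend on $x$ or $y$.*

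*Proof.* Change time to the odds $u=F_0/S_0$, which runs from $0$ to some $\bar u<\infty$. Then

$$\lambda_0\,dt=\frac{du}{1+u},\qquad \rho:=\rho_s=\frac{s(1+u)}{1+su},\qquad x=\frac{k_0}{1+u},\qquad y=\frac{k_1}{1+su},$$

with $k_0,k_1$ nonincreasing. For a *constant* vector $k=(k_0,k_1)$, define

$$\Phi(k,v)=\int_0^v\phi(x,y;\rho)\,\frac{du}{1+u}.$$

This is continuous and homogeneous of degree one in $k$.

1) *For every constant $k$, $\Phi(k,\infty)=0$.* Take $k_0+k_1=1$. Let $J$ be Bernoulli with mean $k_1$, and let $O$ satisfy $P(O>u\mid J)=1/(1+s^Ju)$. Its distribution function $F$ satisfies

$$x+y=1-F(u),\qquad x+sy=\frac{F(u)}{u},\qquad \frac{x+\rho y}{1+u}=F'(u).$$

Moreover $\rho y/(1+u)$ integrates to $k_1$. Hence

$$\Phi(k,\infty)=E\log(s^JO)-E\log\frac{F(O)}{1-F(O)}.$$

Both logarithms have the standard logistic distribution, so the difference is zero.

2) *For $0<v<\infty$, $\Phi(k,v)$ increases in each coordinate of $k$.* Let $k_0,k_1>0$. Put $\pi=y/(x+y)$, $z=1+(s-1)\pi$ and

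$$\chi(z)=\frac{z\log z-z+1}{(z-1)^2}=\int_0^1\frac{1-a}{1+a(z-1)}\,da.$$

The function $\chi$ is decreasing on $(0,\infty)$. Differentiation gives

$$\begin{aligned}
\partial_x\phi&=\{1+(\rho-1)\pi\}(1-1/z)-\log z\\
&=\pi(1-1/z)\big[\rho-1-(s-1)\chi(z)\big],\\[4pt]
\partial_y\phi&=\rho\log(s/z)-\{1+(\rho-1)\pi\}(s/z-1)\\
&=\rho(1-\pi)(s/z-1)\big[1-1/\rho-(1-1/s)\chi(z/s)\big].
\end{aligned}$$

The factors outside the square brackets are positive. As $u$ increases, $\rho$, $\pi$ and $z$ strictly decrease, so both brackets strictly decrease.

The integrand of $\partial\Phi/\partial k_g$ is bounded by a multiple of $(1+u)^{-2}$, uniformly in $k$. We may therefore differentiate the identity in step 1, and this integrand has integral zero over $(0,\infty)$. It must be positive up to some point and negative afterwards. Its integral over $(0,v)$ is thus positive, which proves the claim. Weak monotonicity extends to $k_0,k_1\ge0$ by continuity. Euler's identity gives $\kappa(s):=\Phi((1,1),\bar u)>0$.

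3) *Nonincreasing $k$.* Suppose first that $k=k^{(j)}$ on $(u_{j-1},u_j]$, where $0=u_0<\dots<u_N=\bar u$. The integral in the lemma equals

$$\Phi(k^{(N)},\bar u)+\sum_{j<N}\big\{\Phi(k^{(j)},u_j)-\Phi(k^{(j+1)},u_j)\big\}.$$

By step 2, each summand is nonnegative and the first term is at least $\kappa(s)\min_gk_g(\bar u)$. For general $k$, take $k^{(j)}=k(u_j)$ on finer and finer partitions and use dominated convergence. The lemma follows because $k_0\ge x$ and $k_1\ge y$. ∎

*Proof of Theorem 1.* By Lemma 3 in the Appendix, it suffices to prove (8).

1) *Case (c).* The derivative of $L(G,\cdot)$ at zero is $U(G)$, so $M(G)>0$. In this case $w$ does not depend on $t$. Integrating (5) gives $M(H)\le|w|M(G)$, and (6) gives (8).

2) *The range of $\beta$ in cases (a) and (b).* Now $1<r\le b$, so $U(G)>0$ and $M(G)>0$. Put $N_h=R_{0h}+R_{1h}$ and $I_h=R_{0h}+rR_{1h}$. Then

$$\partial_\beta\ell_t(H,\beta)=\lambda_0\,\frac{I_1N_0-sI_0N_1}{N_0+sN_1}. \tag{9}$$

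This is nonpositive for $s\ge b$, because $N_h\le I_h\le bN_h$. After replacing $H$ by $1-H$ if necessary, $M(H)$ is attained at some $\beta\in[0,\log b]$.

By (3), $|\partial_\beta L|\le1$. If the maximizing $\beta$ is at most $M(G)/2$, it follows that $M(G)-M(H)\ge M(G)/2$. So it is enough to find a positive continuous function $c(\beta)$ on $(0,\log b]$ such that

$$L(G,\beta)-L(H,\beta)\ge c(\beta)\,d_\tau(H). \tag{10}$$

3) *Case (b).* Let $\pi=R_1/R\in(0,1)$ and $z=1+(s-1)\pi$. Then

$$\ell_t(G,\beta)=\lambda_0R\{r\pi\log(s/z)-(1-\pi)\log z\}.$$

This is positive exactly when $r>\psi(s/z)/\psi(1/z)$. Since $s^v$ increases and $z^{-v}$ decreases in $v$, Chebyshev's integral inequality gives $\psi(s/z)<\psi(s)\psi(1/z)$. As $r\ge\psi(b)\ge\psi(s)$, we obtain $\ell_t(G,\beta)>0$. Concavity then gives $\ell_t(G,-\beta)<0$. Now (5) and (6) yield (10) with $c(\beta)=L(G,\beta)$.

4) *Case (a): separating the two kinds of error.* Since $1+e_0-e_1\ge(1+e_0)(1-e_1)>0$, the bracket in (7) is at least $\Gamma_1(r)+\Gamma_0(r)$, where

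$$\begin{aligned}
\Gamma_1(r)&=\beta rR_{10}+(R_0+rR_1)\log(1-e_1),\\
\Gamma_0(r)&=-\beta R_{01}+(R_0+rR_1)\log(1+e_0).
\end{aligned}$$

With the $R_{gh}$ held fixed, both are nondecreasing in $r$. This is clear for $\Gamma_0$. For $\Gamma_1$, put $a=R_{10}/R_1$. Since $D\ge sR_1$, the arithmetic–geometric mean inequality gives

$$1-e_1\ge1-a+a/s\ge s^{-a}.$$

Hence the slope $\beta R_{10}+R_1\log(1-e_1)$ is nonnegative. Because $r\ge\rho_b\ge\rho_s$, we may replace $r$ by $\rho=\rho_s$, which lies in $[1,s]$.

5) *Case (a): reduction to two samples.* With $x=R_0+sR_{11}$ and $y=R_{10}$, we have $1-e_1=(x+y)/(x+sy)$ and $R_0+\rho R_1\le x+\rho y$. Thus

$$\Gamma_1(\rho)\ge\phi(R_0+sR_{11},R_{10};\rho).$$

Next regard $\Gamma_0(\rho)$ as a function of $R_{00}$, with the other three masses fixed. Its derivative is

$$\log(1+e_0)-\frac{R_0+\rho R_1}{D}\,\frac{e_0}{1+e_0}\ \ge\ \log(1+e_0)-\frac{e_0}{1+e_0}\ \ge\ 0.$$

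Evaluating at $R_{00}=0$ gives

$$\Gamma_0(\rho)\ge\phi(R_{01},R_1;\rho).$$

6) *Case (a): conclusion.* Since $r\ge\rho\ge1$, both $S_1/S_0$ and $S_1/\tilde S$ are nonincreasing. So is each $R_{gh}/S_g$. The pairs $(R_0+sR_{11},R_{10})$ and $(R_{01},R_1)$ therefore satisfy the hypothesis of Lemma 1. It follows that

$$L(G,\beta)-L(H,\beta)\ge\kappa(s)\big[\min\{R_0(\tau),R_{10}(\tau)\}+\min\{R_{01}(\tau),R_1(\tau)\}\big].$$

The right side is at least $\kappa(s)R_0(\tau)R_1(\tau)\,d_\tau(H)$. This proves (10). ∎

## 4 Inconsistency

In this section $p\ge2$, $X$ has a positive density on $\mathbb R^p$, and A2 holds. Call a halfspace $H^*$ a *target* if its boundary is not parallel to the true hyperplane. For the log-rank estimator, require also that $\alpha<P(H^*=1)<1-\alpha$.

An estimator *can be steered* if, for every target $H^*$ and every $\eta>0$, there is a censoring mechanism satisfying A3 and A4 under which its distance $d$ from $H^*$ is less than $\eta$ with probability tending to one. With Gaussian covariates, the target can be independent of the lifetime.

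**Theorem 2 (Failure of the Cox estimator).** *Suppose that $b=r(0+)\in(1,\infty]$ exists and*

$$F_1(\tau)<\psi(b)\int_0^\tau S_1\lambda_0\,dt. \tag{11}$$

*Then the Cox estimator can be steered.*

*Proof.* Put $E_{gh}=\{G=g,H^*=h\}$. All four regions have positive probability. We first allow $C=0$, and remove this in the last step.

1) *The mechanism.* Choose $b'\in(1,b)$ and $t_1\in(0,\tau)$ such that $r\ge b'$ on $(0,t_1]$ and

$$F_1(\tau)<\psi(b')\int_{t_1}^\tau S_1\lambda_0\,dt. \tag{12}$$

Let $C=\tau$ on $E_{00}$, $C=t_1$ on $E_{11}$, and $C=0$ on $E_{01}$. On $E_{10}$, let $C=\tau$ with probability $\epsilon$ and $C=0$ otherwise.

The mass at risk is bounded below. For bounded $\beta$, expression (4) is therefore Lipschitz in the $R_{gh}$, with a constant proportional to $\lambda_0+\lambda_1$. With Lemma 2 in the Appendix, this shows that $M(H)$ is continuous in $\epsilon$, uniformly in $H$.

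2) *The target beats the truth.* At $\epsilon=0$, only times up to $t_1$ contribute to $L(G,\beta)$. This function is strictly concave and has a finite maximizer, which is at least $\log b'$ by (9). By concavity, the maximizer $\beta_\epsilon=\log s_\epsilon$ for $\epsilon>0$ converges to it.

Apply (7) to $H^*$, for which $R_{01}=0$ and $R_{10}=\epsilon P(E_{10})S_1$. Using $\log(1-e_1)\le-e_1$ and dropping negative terms, we get

$$L(G,\beta_\epsilon)-L(H^*,\beta_\epsilon)\le\epsilon P(E_{10})\beta_\epsilon\left[F_1(\tau)-\psi(s_\epsilon)\int_{t_1}^\tau S_1\lambda_0\frac{R_0}{D}\,dt\right].$$

As $\epsilon\to0$, $R_0/D\to1$ uniformly on $(t_1,\tau]$. By (12), the bracket is eventually negative. Hence $M(H^*)>M(G)$ for small $\epsilon>0$.

3) *The target beats all other halfspaces.* A split enters $M$ only through the conditional probabilities of $H=1$ in the three regions that receive follow-up. By (4), $M$ is convex on this cube. Up to complementation there are four vertices: $H^*$, $G$, and two that take a common value on $E_{00}\cup E_{11}$. As $\epsilon\to0$, $M$ tends to a positive limit at the first two and to zero at the last two.

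Fix a small $\epsilon>0$. Then $H^*$ and $1-H^*$ are strictly better than all other vertices. A convex function lies below the multilinear interpolation of its vertex values. Hence $M(H)\le M(H^*)$ for all $H$, and $M(H_j)\to M(H^*)$ forces, up to complementation, $P(H_j\ne H^*)\to0$ within the three regions.

These regions include one whole side of the true hyperplane, and the boundary of $H^*$ crosses that side. If the $H_j$ are halfspaces, every limit of their parameters in the compact set $\{\|\omega\|=1\}\times[-\infty,\infty]$ must therefore describe $H^*$. Thus

$$\sup\{M(H):H\in\mathcal H,\ d(H,H^*)\ge\eta\}<M(H^*). \tag{13}$$

4) *Restoring A3 and A4.* Independently of everything else, replace $C$ by $\tau$ with probability $\zeta$ and by $\max(C,\zeta)$ otherwise. For $t>\zeta$, each $R_{gh}(t)$ changes by at most $\zeta$. As in step 1, $M$ changes by $o(1)$ uniformly in $H$ as $\zeta\to0$. So (13) persists for small $\zeta>0$, and Lemma 2 completes the proof. ∎

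Theorem 2 shows in what sense the two lower bounds of Theorem 1 are sharp.

**Corollary 1.** *Let $1<b<\infty$.*

*(a) Suppose that A2 holds for every $\tau$, that $S_0(\infty)=0$, and that $r(0+)=b$. If the odds ratio $(F_1/S_1)/(F_0/S_0)$ never exceeds $b$ and is not constant, then the Cox estimator can be steered for all large $\tau$. In particular, this holds if $r\le\rho_b$, with strict inequality on a set of positive measure.*

*(b) If $1\le a<\psi(b)$, then for any $\lambda_0$ and $\tau$ there is a hazard ratio with values in $[a,b]$ for which the Cox estimator can be steered.*

*Proof.* In (a), $S_1\ge1/(1+bu)$ on the odds scale $u=F_0/S_0$, strictly so on an interval. Hence

$$\int_0^\infty S_1\lambda_0\,dt>\int_0^\infty\frac{du}{(1+u)(1+bu)}=\frac1{\psi(b)},$$

and (11) holds for large $\tau$. In (b), take $r=b$ on $(0,t_0]$ and $r=a$ afterwards. Then $F_1(\tau)/\int_0^\tau S_1\lambda_0\,dt\to a$ as $t_0\to0$, so (11) holds for small $t_0$. ∎

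The log-rank statistic is the quadratic approximation to the partial likelihood ratio at $\beta=0$. It does not inherit the robustness of that ratio.

**Theorem 3 (The log-rank threshold).** *Suppose that the hazard ratio is a constant $r>1$. If $r\le2$, then $d(\tilde H,G)\to0$ in probability under A1–A3, for any covariate distribution. If $r>2$, then the log-rank estimator can be steered.*

*Proof.* Put $\pi=R_1/R$, $m=1+(r-1)\pi$ and $d\nu=\lambda_0R\pi(1-\pi)\,dt$. The decomposition used for (5) and the concavity of $q(1-q)$ give $q(1-q)\ge|w|\pi(1-\pi)$. Hence

$$U(H)=(r-1)\int w\,d\nu,\qquad V(H)=\int\lambda_0Rm\,q(1-q)\,dt\ge\int|w|m\,d\nu, \tag{14}$$

with equality at $H=G$. Under A3, $V$ is bounded away from zero on $\{H:\alpha/2\le P(H=1)\le1-\alpha/2\}$. By Lemma 2, $Z_n\to Z$ uniformly over halfspaces in this set. It remains to study $Z$.

1) *The case $r\le2$.* Let $\vartheta=\int|w|\,d\nu\big/\int|w|m\,d\nu\in[1/r,1]$, with $\vartheta=1$ if $w=0$ almost everywhere. By (14),

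$$\frac{Z(H)}{(r-1)^2}\le\int|w|\,\vartheta(2-\vartheta m)\,d\nu,\qquad \frac{Z(G)}{(r-1)^2}\ge\int\vartheta(2-\vartheta m)\,d\nu.$$

Since $m<r\le2$, subtraction and (6) give

$$Z(G)-Z(H)\ge\frac{(r-1)^2}{r}\,d_\tau(H)\int(2-m)\,d\nu.$$

The integral is positive, and consistency follows.

2) *The case $r>2$.* Use the following mechanism.

- On $E_{00}$, $C=\tau$ with probability $\sigma$, and $C=0$ otherwise.
- On $E_{11}$, $C=\tau$ with probability $\sigma^2$, and $C=t_1$ otherwise.
- On $E_{01}$, $C=t_1$ with probability $\epsilon$, and $C=0$ otherwise.
- On $E_{10}$, $C=0$.

Passing from $G$ to $H^*$ raises $q$ by $R_{01}/R$, where $R_{01}=\epsilon P(E_{01})S_0$ on $(0,t_1]$ and $R_{01}=0$ afterwards. This changes $U$ by $-(r-1)\int\lambda_0\pi R_{01}\,dt$ and $V$ by $\int\lambda_0m(1-2\pi)R_{01}\,dt+O(\epsilon^2)$. Therefore

$$Z(H^*)-Z(G)=\epsilon P(E_{01})\,\vartheta_0\int_0^{t_1}\lambda_0S_0\big[\vartheta_0m(2\pi-1)-2(r-1)\pi\big]dt+o(\epsilon),$$

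where $\pi$, $m$ and $\vartheta_0=U(G)/V(G)$ are evaluated at $\epsilon=0$.

Uniformly in $t_1$, we have $1-\pi=O(\sigma)$ before $t_1$ and $\pi=O(\sigma)$ after it. Choose $\sigma$ small, and then $t_1$ so small that $(0,t_1]$ carries a negligible fraction of $\nu$. Then $\vartheta_0$ is close to $r-1$, and the bracket is uniformly close to $(r-1)(r-2)>0$. Hence $Z(H^*)>Z(G)$ for small $\epsilon>0$.

By (14), $|U|\le(r-1)V$, so

$$Z=\max_{|\vartheta|\le r-1}(2\vartheta U-\vartheta^2V).$$

Here $U$ is linear and $V$ is concave in the regional probabilities of $H=1$. Thus $Z$ has the convexity and continuity properties used in steps 3 and 4 of the proof of Theorem 2, and those steps finish the argument. ∎

## 5 Examples

The negative statements below refer to the setting of Section 4.

### 5.1 Accelerated failure time models

Let $S_1(t)=S_0(at)$ with $a>1$, and suppose that $\lambda_0$ is positive and locally integrable. We have

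$$U(G)=\int_0^\tau\frac{R_0R_1}{R}(\lambda_1-\lambda_0)\,dt.$$

The weight $R_0R_1/R$ is positive and nonincreasing, and $\int_0^t(\lambda_1-\lambda_0)>0$ for $t>0$. Integration by parts gives $U(G)>0$, a classical property of the log-rank test (Gill, 1980). By Theorem 1(c), the Cox estimator is consistent in every such model when censoring depends only on the group. The "independent" and "linear" designs of Wei and Kosorok (2013) have this form of dependence.

Under general censoring, the three standard families behave differently.

| Family | Hazard ratio | Cox estimator |
|---|---|---|
| Weibull, shape $k$ | $r\equiv a^k$ | Consistent, by Theorem 1(a) |
| Log-logistic, shape $k$ | $r=\rho_b$ with $b=a^k$ | Consistent, by Theorem 1(a) |
| Lognormal | $r(0+)=\infty$ | Can be steered for every $a$ and $\tau$, by Theorem 2 |

### 5.2 Omitted frailty

Suppose the individual hazard is $Wb^{G}\lambda(t)$, where $b>1$. The frailty $W>0$ is independent of $(X,C)$ and has mean one and variance $\theta$. Assume that $\lambda$ is positive and that $u=\int_0^t\lambda$ is finite and tends to infinity with $t$.

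On the scale $u$, $S_0(u)=Ee^{-uW}$. Put $\mu=-S_0'/S_0$, so that $r=b\mu(bu)/\mu(u)\le b$. The function $v=(1/\mu)'$ is the squared coefficient of variation of $W$ among survivors, and $v(0)=\theta$.

Suppose that $v$ is nonincreasing and $\theta\le1$. Then $(F_0/\mu)'=S_0+F_0v\ge v$, so $F_0(u)/\mu(u)\ge uv(u)$. Consequently

$$\frac1{\mu(bu)}\le\frac1{\mu(u)}+(b-1)uv(u)\le\frac{1+(b-1)F_0(u)}{\mu(u)}.$$

This says that $r\ge\rho_b$, so Theorem 1(a) applies. The argument covers the gamma frailty, for which $v\equiv\theta$, and the inverse Gaussian frailty, for which $v=\theta(1+2\theta u)^{-1/2}$.

For a gamma frailty with $\theta>1$, the odds $O_g=F_g/S_g$ satisfy $f(O_1)=bf(O_0)$, where $f(o)=(1+o)^\theta-1$. Since $f$ is increasing and strictly convex with $f(0)=0$, we have $O_1<bO_0$, and Corollary 1(a) applies. We have proved the following.

**Corollary 2.** *Fix any $b>1$. Under an omitted gamma frailty, the Cox estimator is consistent for every $\tau$ and every censoring mechanism satisfying A3 if and only if $\theta\le1$.*

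## 6 Discussion

The partial likelihood recovers the two risk groups over a much larger class than the model from which it is derived. This class includes proportional odds with any odds ratio, and no model for the censoring is needed. Theorem 3 gives a reason to prefer the likelihood ratio to the log-rank statistic when a split is selected from data with uneven follow-up.

The censoring mechanisms of Section 4 are severe. They show where a guarantee for all mechanisms must stop, and do not suggest that failure is common. It would be useful to know how the thresholds move when follow-up probabilities within a group differ by at most a given factor.

Theorems 1 and 2 also leave some pairs of hazards unclassified. One open case is a hazard ratio that falls below $\rho_b$ while the odds ratio stays above $b$. Models with more than two groups, or with further regression terms, need new arguments, because the sign pattern in step 2 of Lemma 1 was derived for two samples.

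## References

Bennett, S. (1983). Analysis of survival data by the proportional odds model. *Statistics in Medicine*, 2:273–277.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics*, 42:1564–1597.

Cui, Y., Zhu, R., Zhou, M., and Kosorok, M. R. (2022). Consistency of survival tree and forest models: splitting bias and correction. *Statistica Sinica*, 32. arXiv:1707.09631.

Deng, Y., Cai, J., and Zeng, D. (2022). Maximum likelihood estimation for Cox proportional hazards model with a change hyperplane. *Statistica Sinica*, 32:983–1006.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematisch Centrum, Amsterdam.

Henderson, R. and Oman, P. (1999). Effect of frailty on marginal regression estimates in survival analysis. *Journal of the Royal Statistical Society, Series B*, 61:367–379.

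Kosorok, M. R., Lee, B. L., and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *The Annals of Statistics*, 32:1448–1491.

Kosorok, M. R. and Song, R. (2007). Inference under right censoring for transformation models with a change-point based on a covariate threshold. *The Annals of Statistics*, 35:957–989.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association*, 84:1074–1078.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *The Annals of Statistics*, 34:2326–2366.

Pons, O. (2003). Estimation in a Cox regression model with a change-point according to a threshold in a covariate. *The Annals of Statistics*, 31:442–463.

Song, R., Banerjee, M., and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. *The Annals of Statistics*, 44:153–182.

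Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika*, 73:363–369.

Takeishi, S. (2021). Asymptotic properties of the maximum smoothed partial likelihood estimator in the change-plane Cox model. arXiv:2109.14474.

Wei, S. and Kosorok, M. R. (2013). Latent supervised learning for survival data. Manuscript dated August 19, 2013.

Wei, S. and Kosorok, M. R. (2018). The change-plane Cox model. *Biometrika*, 105:891–903.

## A Uniform convergence

Probabilities are understood as outer probabilities where necessary.

**Lemma 2.** *For any distribution of $(X,Y,\delta)$, including an empirical one, any split $H$ and any $B>0$,*

$$0\le M(H)-\max_{|\beta|\le B}L(H,\beta)\le2e^{-B/2}.$$

*Under A2 and A3, $L_n\to L$ uniformly on $\mathcal H\times[-B,B]$, and $(M_n,U_n,V_n)\to(M,U,V)$ uniformly on $\mathcal H$, in probability.*

*Proof.* Let $\beta$ increase beyond $B$. The terms of (3) with $H=0$ do not increase. Those with $H=1$ equal $-\delta\log\{q+e^{-\beta}(1-q)\}$, so they increase by at most

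$$\log(1+e^{-B}/q)\le e^{-B/2}q^{-1/2}.$$

Now $q(t)\ge N_1(t)=P(H=1,Y\ge t)$, and $P\{H=1,N_1(Y)\le v\}\le v$ for every $v\ge0$. Hence

$$E\{Hq(Y)^{-1/2}\}\le\int_0^1v^{-1/2}\,dv=2.$$

Negative $\beta$ is handled by replacing $H$ with $1-H$. This proves the first claim.

The sets $\{H=1,Y\ge t\}$ and $\{H=1,\delta=1\}$ form VC classes, and $P(Y\ge\tau)>0$. So $q_n\to q$ and $\mathbb P_n\delta H\to P\delta H$ uniformly. As functions on $[0,\tau]$, $q$, $q(1-q)$ and $\log\{1+(s-1)q\}$ have supremum and total variation bounded uniformly in $H$ and $|\beta|\le B$. Their values at $Y$, multiplied by $\delta$, therefore form a Glivenko–Cantelli class. This proves convergence of $L_n$, $U_n$ and $V_n$. The first claim extends it to $M_n$. ∎

## B From the margin inequality to the rate

**Lemma 3.** *Under A1–A3, inequality (8) implies the remaining conclusions of Theorem 1.*

*Proof.* 1) *Consistency.* Lemma 2 and (8) give $d_\tau(\hat H)\to0$ in probability. Since $P(Y=\tau\mid X)>0$ almost surely, also $d(\hat H,G)\to0$. Relabel $\hat H$ so that $P|\hat H-G|=d(\hat H,G)$.

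The function $L(G,\cdot)$ is strictly concave and tends to $-\infty$ at both ends. Let $\beta^*$ be its maximizer. The concave functions $L_n(\hat H,\cdot)$ converge to it pointwise in probability. With probability tending to one they have a maximizer $\hat\beta$, and $\hat\beta\to\beta^*$ in probability.

2) *Linearization.* Assume A4, so that $d_\tau(H)$ is at least a positive multiple of $d(H,G)$. Put

$$D_n(t,\beta)=\mathbb P_ne^{\beta G}1\{Y\ge t\},\qquad \Lambda_n(t,\beta)=\mathbb P_n\frac{\delta\,1\{Y\le t\}}{D_n(Y,\beta)}.$$

For bounded $\beta$, $D_n$ is bounded away from zero on $[0,\tau]$ with probability tending to one. On this event, expanding the logarithm in (3) and interchanging sums gives

$$L_n(H,\beta)-L_n(G,\beta)=\mathbb P_n(H-G)\{\beta\delta-(e^\beta-1)\Lambda_n(Y,\beta)\}+O\{(\mathbb P_n|H-G|)^2\}.$$

The same expansion holds with $P$ in place of $\mathbb P_n$. Let $\Lambda$ be the population version of $\Lambda_n$, and define the bounded variable

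$$\xi=\beta^*\delta-(e^{\beta^*}-1)\Lambda(Y,\beta^*).$$

Since $L(H,\beta^*)-L(G,\beta^*)\le M(H)-M(G)$, inequality (8) provides $c_1,\epsilon_0>0$ such that

$$P(H-G)\xi\le-2c_1P|H-G|\quad\text{whenever }P|H-G|\le\epsilon_0.$$

On the other hand, $L_n(\hat H,\hat\beta)\ge L_n(G,\hat\beta)$, and $\Lambda_n(\cdot,\hat\beta)\to\Lambda(\cdot,\beta^*)$ uniformly in probability. Hence

$$\mathbb P_n(\hat H-G)\xi\ge-o_P(1)\,\mathbb P_n|\hat H-G|.$$

Set $f_H=(H-G)\xi+c_1|H-G|$. Then $|f_H|\le c_2|H-G|$ for a constant $c_2$, and $Pf_H\le-c_1P|H-G|$ whenever $P|H-G|\le\epsilon_0$. With probability tending to one, $\mathbb P_nf_{\hat H}\ge0$.

3) *Localization.* We use Corollary 5.1 of Chernozhukov et al. (2014). Suppose a class has a bounded envelope $F$, and its $L_2(Q)$ covering numbers at radius $x\|F\|_{Q,2}$ are at most $(A_0/x)^{v_0}$ for all finitely supported $Q$ and $0<x\le1$, where $A_0\ge e$ and $v_0\ge1$. If $\sup_fPf^2\le\sigma^2\le PF^2$, then

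$$E\sup_f|(\mathbb P_n-P)f|\lesssim\sigma\sqrt{K/n}+\|F\|_\infty K/n,\qquad K=v_0\log(A_0\|F\|_{P,2}/\sigma).$$

Apply this to $\{f_H:H\in\mathcal H,\ P|H-G|\le\epsilon\}$, with $F=c_21_E$ and $\sigma^2=c_2^2\min\{\epsilon,P(E)\}$. Here $E$ is the whole space, or the set supplied by A5. The covering condition holds with constants depending only on $p$, because $|f_H-f_{H'}|\le F|H-H'|$ and $\mathcal H$ is a VC class.

Let $a_n=n^{-1}\log n$ for the first choice of $E$, and $a_n=n^{-1}$ for the second. For $\epsilon\ge a_n$, the expected supremum is $O(\sqrt{\epsilon a_n})$. If $2^{j-1}a_n<P|H-G|\le\min(2^ja_n,\epsilon_0)$ and $\mathbb P_nf_H\ge0$, then $(\mathbb P_n-P)f_H\ge c_12^{j-1}a_n$. Markov's inequality on each such shell gives

$$P\{d(\hat H,G)>2^Ja_n\}\le o(1)+O\Big(\sum_{j>J}2^{-j/2}\Big).$$

Thus $d(\hat H,G)=O_P(a_n)$. ∎
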